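\documentclass[a4paper,10pt]{amsart}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[hmargin=2.5cm,vmargin=3.5cm]{geometry}
\usepackage[colorlinks]{hyperref}

\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]
\theoremstyle{remark}
\newtheorem{Rem}[Def]{Remark}
\theoremstyle{plain}
\newtheorem{Prop}[Def]{Proposition}
\newtheorem{Thm}[Def]{Theorem}
\newtheorem{Lem}[Def]{Lemma}

\newcommand{\dfn}{\mathrel{\dot{=}}}
\newcommand{\st}{\ ;\ }
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\cv}[1]{\mathbf{#1}}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}

\title[Local tracking of regular periodic trajectories]{A short proof of local tracking of regular periodic trajectories on compact semisimple Lie groups}
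\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of Ara\'ujo's tracking theorem: for a left-invariant driftless system on a compact, connected, semisimple Lie group, the feedback built from the trace of the adjoint representation locally tracks every regular periodic trajectory. The proof checks that one period of the error flow shrinks small errors by a fixed factor, so it also gives exponential convergence. We then show, by an elementary construction, that regular periodic trajectories exist whenever the system is bracket-generating.
\end{abstract}

\maketitle

\section{Introduction}

This note concerns the tracking of periodic trajectories of a left-invariant driftless system on a compact, connected Lie group $G$. Extending work of Silveira, Pereira da Silva and Rouchon on $\mathrm{SU}(n)$~\cite{spr09}, Ara\'ujo~\cite{araujo} introduced a feedback under which the tracking error follows a time-periodic vector field $W$. His main theorem~\cite[Theorem~4.6]{araujo} says that, if $G$ is semisimple and the periodic reference trajectory is regular, then every central element of $G$ is a local attractor of $W$. We prove this statement for the same $W$ and under the same hypotheses, and obtain an exponential rate as well.

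The proofs in~\cite{spr09} and~\cite{araujo} locate the $\omega$-limit points of $W$. In~\cite{araujo} this takes a bound on the second derivative of a Lyapunov function along solutions, Barbalat's Lemma and several results on limit sets. One must then isolate the central points among the critical points, identify them as the maxima, and trap the solutions near them. For a different feedback on $\mathrm{U}(n)$, convergence is deduced in~\cite{spr14} from the periodic version of LaSalle's principle, and is afterwards shown to be exponential. Our proof needs none of these steps. It consists of a first-order expansion of $W$ and a look at the resulting linear equation over a single period.

The ideas involved are classical. Stability by linearization of the period map goes back to Poincar\'e and Lyapunov. The remark that a damping feedback switches off wherever there is no dissipation is that of Jurdjevic and Quinn~\cite{jq}, whose method also underlies~\cite{spr09,spr14}. The linear equation we meet is the degenerate gradient flow of adaptive control. Its stability under persistent excitation is due to Anderson~\cite{anderson} and to Morgan and Narendra~\cite{mn}; see~\cite{cmp} for decay rates and~\cite{hgm} for persistent excitation in a tracking problem on $\mathrm{SE}(2)$. Our contribution is to observe that Ara\'ujo's theorem reduces to the periodic case of this equation. That case takes only a few lines, so we invoke neither those results nor any other stability theorem.

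Section~\ref{sec:problem} recalls the problem and the field $W$. Section~\ref{sec:stability} contains a stability lemma in Euclidean space, from which the theorem is deduced in Section~\ref{sec:regular}. Section~\ref{sec:existence}, which is independent of that proof, constructs regular periodic trajectories for bracket-generating systems.

As background we use basic properties of the adjoint representation~\cite{knapp} and the smooth dependence of solutions of differential equations on initial data~\cite{hartman}. The facts required are stated in footnotes.

\section{The tracking problem and its auxiliary vector field} \label{sec:problem}

The setting is that of~\cite[Section~2]{araujo}. Throughout, $G$ is a compact, connected Lie group with identity $e$, center $Z(G)$ and Lie algebra $\g$. We fix $X_1, \ldots, X_m \in \g$ and study the system\footnote{We identify $\g$ with $T_eG$ and write left and right translations of tangent vectors as products. Thus $x \cdot X$ is the value at $x$ of the left-invariant field $X$, and $\Ad(x)X = x \cdot X \cdot x^{-1}$. The exponential is written $\e^X$. It is a diffeomorphism near $0$, its differential at $0$ is the identity, and $\Ad(\e^X) = \e^{\ad(X)}$~\cite[Chapter~I]{knapp}.}
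\begin{align}
  \cv{x}' &= \sum_{k = 1}^m u_k \, \cv{x} \cdot X_k. \label{eq:system}
\end{align}
A \emph{trajectory} $(\cv{x}, u_1, \ldots, u_m)$ consists of smooth maps $\cv{x}: \R \to G$ and $u_k: \R \to \R$ satisfying~\eqref{eq:system}. It is \emph{$T$-periodic}, where $T > 0$, if all these maps are. Fix a $T$-periodic \emph{reference trajectory} $(\cv{x}_r, u_1^r, \ldots, u_m^r)$. Given $x_0 \in G$, the \emph{tracking problem} asks for a trajectory with $\cv{x}(0) = x_0$ whose \emph{error} $\cv{x}(t) \cdot \cv{x}_r(t)^{-1}$ tends to $e$ as $t \to \infty$.

Put $Y_k(t) \dfn \Ad(\cv{x}_r(t)) X_k$ and $V(w) \dfn \tr \Ad(w)$. Ara\'ujo's \emph{auxiliary vector field} is
\begin{align}
  W(t,w) \dfn \sum_{k = 1}^m a_k(t,w) \, w \cdot Y_k(t), \qquad a_k(t,w) \dfn \dd V \big( w \cdot Y_k(t) \big). \label{eq:W}
\end{align}
It is smooth and $T$-periodic in $t$, and its integral curves are defined on $\R$ because $G$ is compact. Differentiating $V(w \cdot \e^{sY}) = \tr \{ \Ad(w) \, \e^{s \ad(Y)} \}$ at $s = 0$ gives
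\begin{align}
  \dd V(w \cdot Y) &= \tr \{ \Ad(w) \ad(Y) \}, \quad w \in G, \ Y \in \g. \label{eq:dV}
\end{align}

\begin{Def}
A point $x \in G$ is a \emph{local attractor} of $W$ if $W(t,x) = 0$ for all $t$ and $x$ has a neighborhood $U$ with the following property: every integral curve $\cv{w}$ of $W$ such that $\cv{w}(t_0) \in U$ for some $t_0 \in \R$ tends to $x$ as $t \to \infty$.
\end{Def}

The link with tracking is the following observation from~\cite{araujo}.

\begin{Prop} \label{prop:error}
If $\cv{w}$ is an integral curve of $W$, then $\cv{x} \dfn \cv{w} \cdot \cv{x}_r$ and $u_k(t) \dfn u_k^r(t) + a_k(t, \cv{w}(t))$ form a trajectory of~\eqref{eq:system} with error $\cv{w}$.
\end{Prop}

\begin{proof}
Since $Y_k \cdot \cv{x}_r = \cv{x}_r \cdot X_k$, we have $\cv{x}' = \cv{w}' \cdot \cv{x}_r + \cv{w} \cdot \cv{x}_r' = \sum_k (a_k + u_k^r) \, \cv{x} \cdot X_k$.
\end{proof}

\section{A result on stability} \label{sec:stability}

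In this section $E$ is a finite-dimensional real vector space with inner product $\langle \cdot, \cdot \rangle$ and norm $|\cdot|$.

\begin{Lem} \label{lem:stability}
Let $Y_1, \ldots, Y_m: \R \to E$ be smooth $T$-periodic curves whose values together span $E$. Let $F(t,\xi)$ be a smooth vector field, $T$-periodic in $t$ and defined for $\xi$ in a neighborhood of $0 \in E$, such that
\begin{align}
  F(t,\xi) &= - \sum_{k = 1}^m \langle \xi, Y_k(t) \rangle Y_k(t) + O(|\xi|^2). \label{eq:F}
\end{align}
Then there are $\delta > 0$ and $\rho \in (0,1)$ such that, whenever $t_0 \in \R$ and $|\xi_0| < \delta$, the solution of $\xi' = F(t,\xi)$ with $\xi(t_0) = \xi_0$ exists for all $t \geq t_0$ and satisfies
\begin{align}
  |\xi(t)| &\leq 2 \rho^{\lfloor (t - t_0)/T \rfloor} |\xi_0|. \label{eq:decay}
\end{align}
\end{Lem}

\begin{proof}
Let $I \dfn [t_0, t_0 + T]$ and let $\eta$ solve the linearized equation with $\eta(t_0) = \xi_0$. Then
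\begin{align}
  \eta' = - \sum_{k = 1}^m \langle \eta, Y_k \rangle Y_k, \qquad \big( |\eta|^2 \big)' = -2 \sum_{k = 1}^m \langle \eta, Y_k \rangle^2 \leq 0. \label{eq:linear}
\end{align}
Suppose that $|\eta(t_0 + T)| = |\xi_0|$. By the second equation, every $\langle \eta, Y_k \rangle$ vanishes on $I$. By the first, $\eta$ is then constant on $I$. So $\xi_0$ is orthogonal to all the values of all the $Y_k$, that is, $\xi_0 = 0$. Consequently the maximum $q$ of $|\eta(t_0 + T)|$ over the compact set of data $t_0 \in [0,T]$, $|\xi_0| = 1$ is less than $1$. By linearity and periodicity, $|\eta(t_0 + T)| \leq q |\xi_0|$ for all $t_0$ and $\xi_0$.

For small $\xi_0$ the solution $\xi$ exists on $I$ and satisfies $\xi = \eta + O(|\xi_0|^2)$ there, uniformly in $t_0$.\footnote{For smooth $F$ the map $(t, t_0, \xi_0) \mapsto \xi(t)$ is smooth on an open domain, and its derivative in $\xi_0$ solves the linearized equation~\cite[Chapter~V]{hartman}. Since $0$ is a solution, the domain contains the compact set given by $t_0 \in [0,T]$, $t \in [t_0, t_0 + T]$, $\xi_0 = 0$. We apply Taylor's formula in $\xi_0$ along this set. Periodicity covers the other values of $t_0$.} Fix $\rho \in (q,1)$ and choose $\delta > 0$ so that this remainder is at most $(\rho - q)|\xi_0|$ when $|\xi_0| < \delta$. Then
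\begin{align*}
  |\xi(t)| \leq 2 |\xi_0| \quad \text{for } t \in I, \qquad |\xi(t_0 + T)| \leq \rho |\xi_0| < \delta.
\end{align*}
Applying this successively at the initial times $t_0, t_0 + T, t_0 + 2T, \ldots$ gives~\eqref{eq:decay}.
\end{proof}

\section{Regular trajectories} \label{sec:regular}

We return to the group $G$.

\begin{Def}[{\cite[Definition~4.1]{araujo}}]
The reference trajectory is \emph{regular} if the vectors $Y_k(t) = \Ad(\cv{x}_r(t)) X_k$, with $t \in \R$ and $1 \leq k \leq m$, span $\g$.
\end{Def}

When $G$ is semisimple we equip $\g$ with the inner product\footnote{As $G$ is compact, there is a basis of $\g$ in which every $\ad(X)$ is a skew-symmetric matrix~\cite[Proposition~4.24]{knapp}. Hence $\tr \ad(X) = 0$, and $\langle X, X \rangle$ is the sum of the squares of the entries of $\ad(X)$. This sum vanishes only for $X$ in the center of $\g$, which is zero when $G$ is semisimple.} $\langle X, Y \rangle \dfn - \tr \{ \ad(X) \ad(Y) \}$.

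\begin{Thm} \label{thm:main}
Let $G$ be compact, connected and semisimple, and let the $T$-periodic reference trajectory be regular. Then every $x \in Z(G)$ is a local attractor of $W$. More precisely, there are $\delta > 0$ and $\rho \in (0,1)$ such that every integral curve with $\cv{w}(t_0) = x \cdot \e^{\xi_0}$, where $t_0 \in \R$ and $|\xi_0| < \delta$, has the form $\cv{w}(t) = x \cdot \e^{\xi(t)}$ for $t \geq t_0$, with $\xi$ satisfying~\eqref{eq:decay}.
\end{Thm}

\begin{proof}
We write $W$ in the chart $\xi \mapsto x \cdot \e^{\xi}$, with $\xi$ near $0 \in \g$. Since $x$ is central, $\Ad(x \cdot \e^\xi) = \e^{\ad(\xi)}$. Since $\ad(Y_k(t))$ is traceless, \eqref{eq:dV} gives
\begin{align*}
  a_k(t, x \cdot \e^\xi) = \tr \big\{ \e^{\ad(\xi)} \ad(Y_k(t)) \big\} = - \langle \xi, Y_k(t) \rangle + O(|\xi|^2).
\end{align*}
The differential of the chart at $0$ is $Y \mapsto x \cdot Y$, so the field $w \mapsto w \cdot Y_k(t)$ reads $Y_k(t) + O(|\xi|)$ in these coordinates. Substituting both expansions in~\eqref{eq:W}, we see that $W$ takes the form~\eqref{eq:F}; in particular it vanishes at $x$. Regularity is exactly the spanning hypothesis of Lemma~\ref{lem:stability}, which gives the conclusion.
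\end{proof}

Taking $x = e$, we conclude that the controls of Proposition~\ref{prop:error} solve the tracking problem, with exponentially decaying error, for every $x_0 = \e^{\xi_0} \cdot \cv{x}_r(0)$ with $|\xi_0| < \delta$.

\begin{Rem}
The number $\delta$ depends on the reference trajectory. The proof in~\cite{araujo} produces an attracted neighborhood that does not, although the theorem there makes no such claim. Under the hypotheses of Theorem~\ref{thm:main} this can be recovered by the usual argument of Krasovskii and LaSalle, as follows.

By~\eqref{eq:dV}, the radial derivative of $V$ is $\dd V(x \cdot \e^\xi \cdot \xi) = -|\xi|^2 + O(|\xi|^3)$. So there is a closed coordinate ball $K$ about $x$, with radius depending only on $G$, in which $x$ is the only critical point and the only maximum point of $V$. Along integral curves $(V \circ \cv{w})' = \sum_k a_k^2$, so a curve starting in the neighborhood $U \dfn \{ w \in K \st V(w) > \max_{\partial K} V \}$ stays in $K$. If $V \circ \cv{w}$ does not increase over a period, then the $a_k$ vanish along $\cv{w}$ during that period. Hence $\cv{w}$ rests at one point, which is critical for $V$ by regularity. By compactness, $V \circ \cv{w}$ therefore gains at least a fixed positive amount on each interval $[jT, (j+1)T]$, $j \in \mathbb{Z}$, for which $\cv{w}(jT) \in K \setminus \{ x \cdot \e^\xi \st |\xi| < \delta \}$. As $V$ is bounded, every curve starting in $U$ enters the $\delta$-ball, and so tends to $x$.
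\end{Rem}

\section{Existence of regular periodic trajectories} \label{sec:existence}

In~\cite[Section~5]{araujo}, regular periodic trajectories are constructed under the assumption that the vectors $\ad(X_1)^n X_k$ span $\g$. It suffices that the system be bracket-generating. This is an instance of Coron's return method~\cite{coron92,coron94}, as noted in~\cite{spr09,spr14} for $\mathrm{SU}(n)$ and $\mathrm{U}(n)$. We include a direct proof.

\begin{Thm}
Suppose that $X_1, \ldots, X_m$ generate $\g$ as a Lie algebra. Then for all $x_\infty \in G$ and $T > 0$, system~\eqref{eq:system} has a regular $T$-periodic trajectory with $\cv{x}_r(0) = x_\infty$.
\end{Thm}

\begin{proof}
Let $H$ be the group of finite products of elements $\e^{sX_j}$, with $s \in \R$ and $1 \leq j \leq m$. The space $\Span \{ \Ad(h) X_k \st h \in H, \ 1 \leq k \leq m \}$ is invariant under every $\e^{s \ad(X_j)}$, hence under every $\ad(X_j)$. It thus contains all iterated brackets of the $X_k$, and equals $\g$. Choose $h_1, \ldots, h_N \in H$ such that the vectors $\Ad(h_i) X_k$ span $\g$. Writing out $h_1, \ h_1^{-1} h_2, \ \ldots, \ h_{N-1}^{-1} h_N, \ h_N^{-1}$ one after another, we get a relation
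\begin{align*}
  \e^{s_1 X_{j_1}} \cdots \e^{s_L X_{j_L}} &= e
\end{align*}
in which each $h_i$ occurs as an initial partial product.

Divide $[0,T]$ into $L$ consecutive intervals of equal length. On the $l$-th interval, let $u^r_{j_l}$ be a smooth function with integral $s_l$ and compact support in the interior, and let the other controls vanish. Extend the controls $T$-periodically, and let $\cv{x}_r$ solve~\eqref{eq:system} with $\cv{x}_r(0) = x_\infty$. Across the $l$-th interval $\cv{x}_r$ is multiplied on the right by $\e^{s_l X_{j_l}}$. Hence $\cv{x}_r(T) = x_\infty$, and $\cv{x}_r$ is $T$-periodic by uniqueness. It also passes through each $x_\infty \cdot h_i$, so the values of the $Y_k$ include the vectors $\Ad(x_\infty) \Ad(h_i) X_k$, which span $\g$.
\end{proof}

\end{document}
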